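\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Replacing a Gaussian Process by a Bayesian Neural Network:\\ Sharp Size Exponents at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to choose a prior for a Bayesian neural network is to make the network imitate a Gaussian process. The ridgelet prior shows that a finite network can do so, but leaves open how large the network has to be. We determine the size at which no statistical test can tell the two models apart from $n$ noisy observations. For Mat\'ern processes on $[0,1]^d$ with smoothness $\nu>d/4$, and their non-stationary generalisations, the necessary and sufficient number of parameters is $n^{4d/(8\nu+3d)+o(1)}$ with one hidden layer and $n^{d/(2\nu+d)+o(1)}$ for a deep network. The improvement occurs at exactly two hidden layers if $d\geq2$, and at exactly three if $d=1$. Both sizes are polynomially smaller than the $n^{2d/(4\nu+d)+o(1)}$ required by any set of fixed features. The upper bounds are attained by new priors, for standard smooth activations. The lower bounds hold for all priors with polynomially bounded weights and logarithmically bounded output. The obstruction for one hidden layer is a fourth moment of the ridgelet coefficients.
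\end{abstract}

\noindent\textbf{Keywords:} Bayesian neural networks, Gaussian processes, prior selection, ridgelets, depth separation

\section{Introduction}

A Bayesian neural network (BNN) requires a prior for parameters that have no direct meaning. A Gaussian process (GP) is specified by a covariance function, in which beliefs about amplitude, length scale and smoothness are easy to express. It is therefore natural to elicit a GP and then look for a BNN that can take its place.

Priors of this kind have been obtained by numerical optimisation \citep{Flam2017,Tran2022} and by adapting the architecture to the covariance function \citep{Pearce2019}. \citet{Matsubara2021} introduced the \emph{ridgelet prior}, which passes a GP sample through a discretised ridgelet transform and its dual, and proved an error bound at finite width. Their study raises three issues. Many hidden units were needed, and it is unclear how many are unavoidable. It is also unclear whether inference calls for an accurate approximation of the GP, or whether a crude one would do. Finally, additional layers made their approximation worse.

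We settle these issues, at the level of exponents, for processes of Mat\'ern type. We say that a BNN \emph{replaces} a GP if the distributions that the two models assign to a dataset of size $n$ are close in total variation. The models then have asymptotically the same marginal likelihood and make the same joint predictions. Our findings are as follows.

\begin{itemize}
\item \textbf{Sharp Sizes:} For every input dimension and every fixed depth we find the smallest number of parameters, up to a factor $n^{o(1)}$, with which a BNN can replace the GP. See Table \ref{tab}.
\item \textbf{Crude Approximation Suffices:} Optimal priors need not approximate the fine structure of a GP sample. They substitute a cheaper, non-Gaussian random function whose difference from the GP is hidden by the noise.
\item \textbf{A Barrier for One Hidden Layer:} Below the critical size, a single test of degree four rejects every shallow network in our class, whatever the dependence between its parameters.
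\item \textbf{Depth Helps Once:} A second hidden layer (a third, if $d=1$) removes this barrier and reduces the size to the effective dimension of the GP. Further layers do not change the exponent.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Model} & \textbf{Exponent} & $d=1,\ \nu=\frac12$ & $d=2,\ \nu=\frac32$\\
\hline
Fixed features & $\kappa_2=2d/(4\nu+d)$ & $2/3$ & $1/2$\\
One hidden layer (or two, if $d=1$) & $\kappa_4=4d/(8\nu+3d)$ & $4/7$ & $4/9$\\
Every greater depth & $\kappa_\infty=d/(2\nu+d)$ & $1/2$ & $2/5$\\
\hline
\end{tabular}
\caption{Size $n^{\kappa+o(1)}$ is necessary and sufficient to replace a GP of smoothness $\nu$ in dimension $d$.}
\label{tab}
\end{table}

Section \ref{sec:back} fixes the setting and reviews existing guarantees. Section \ref{sec:meth} constructs the priors, Section \ref{sec:th} states the results, and Section \ref{sec:con} concludes. Proofs are in Appendix \ref{app}.

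\section{Background}\label{sec:back}

\subsection{Covariance Models and Bayesian Neural Networks}

Let $\X=[0,1]^d$ and fix $\sigma>0$. The data are
\[
y_i=f(x_i)+\sigma Z_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $\X$, the $Z_i$ are standard Gaussian, and all are independent. Let $P_{n,f}$ be the law of $(x_i,y_i)_{i\le n}$ given $f$. A prior $\Pi$ has prior predictive law $P_{n,\Pi}=\int P_{n,f}\dd\Pi(f)$. We write $P_n$ for this law when the prior is $\mathcal{GP}(0,k)$.

We consider real-valued covariance functions of the form
\begin{equation}\label{eq:k}
k(x,x')=\int_{\R^d}e^{\ii(x-x')\cdot\xi}\,a(x,\xi)\overline{a(x',\xi)}\dd\xi .
\end{equation}
The Mat\'ern model of smoothness $\nu$ has $a(x,\xi)=c\,(1+\xi^\top H\xi)^{-(\nu+d/2)/2}$, with $H$ positive definite. Allowing $c$ and $H$ to depend on $x$ gives spatially varying amplitude, length scale and anisotropy.

A network with $L$ hidden layers and activation $\phi$ is a function $A_L\circ\phi\circ A_{L-1}\circ\dots\circ\phi\circ A_0$, where the $A_l$ are affine and $\phi$ acts componentwise. Its \emph{size} is its number of non-zero weights and biases. Let
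\[
\F_n(L,W,A)=\left\{\begin{array}{c}\text{networks $f$ with $L$ hidden layers and size at most $W$,}\\ \text{with all parameters in $[-n^A,n^A]$ and }\sup_\X|f|\le\log n\end{array}\right\}.
\]
Classes of this type are standard in nonparametric regression \citep{SH2020}. The GP itself satisfies the bound on the output with probability tending to one. For $L=1$, size and number of hidden units agree up to a constant factor.

\subsection{Existing Guarantees}

Wide networks with independent weights converge to a GP \citep{Neal1995}, and rates are available \citep{Favaro2025,Wiederhold2026}. That GP is determined by the architecture, whereas ours is prescribed.

For a prescribed GP, the usual route is to couple a network $f'\sim\Pi$ with a GP sample $f$ and use
\begin{equation}\label{eq:couple}
\TV(P_n,P_{n,\Pi})\le\frac{\sqrt n}{2\sigma}\,\sup_{x\in\X}\big(\E|f(x)-f'(x)|^2\big)^{1/2}.
\end{equation}
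After optimising the bandwidths, the bound of \citet{Matsubara2021} gives error $\delta$ with about $\delta^{-(4d+8)}$ hidden units. Combined with \eqref{eq:couple}, it calls for more than $n^{2d+4}$ units. \citet{Stephenson2022} proposed total variation between noisy samples as a criterion for GP simulation, and showed that order $n^2\log n$ random Fourier features suffice. Divergences for low-rank approximations were studied by \citet{Stein2014} and \citet{Daskalakis2022}, and for sparse variational posteriors by \citet{Burt2020}. These works do not give lower bounds for non-Gaussian network priors.

Attaining the optimal contraction rate is a less demanding goal. For Mat\'ern processes, $n^{d/(2\nu+d)}$ inducing variables suffice for it \citep{Nieman2022}. We show that a deep network of essentially this size can reproduce the entire law of the data, and that a shallow network cannot.

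\section{Methods}\label{sec:meth}

We first expand the GP in localised atoms and then change the law of the coefficients. Regularity conditions are deferred to Section \ref{sec:th}. Put
\[
\beta=\nu+\frac d2,\qquad \alpha=\frac{2\beta}{d},\qquad \kappa_q=\frac{q}{q\alpha-1}\quad(q=2,4),\qquad \kappa_\infty=\frac1\alpha .
\]
These are the exponents of Table \ref{tab}. The condition $\nu>d/4$ means $\alpha>3/2$, and then $\kappa_\infty<\kappa_4<\kappa_2<\min(1,2\kappa_\infty)$. Fix a small $\varepsilon>0$, and let $R=\lceil n^\eta\rceil$, where $\eta>0$ is much smaller than $\varepsilon$.

\subsection{Wavelet and Ridgelet Expansions}

Take a smooth dyadic partition $\sum_{j\ge0}\psi_j^2=1$ of $\R^d$. Here $\psi_0$ is supported in $\{|\xi|\le2\}$, and for $j\ge1$ the function $\psi_j(\xi)=\psi_1(2^{1-j}\xi)$ is supported in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. Let $k_j$ be the real part of \eqref{eq:k} with $\psi_j(\xi)^2$ inserted in the integral. The GP is a sum of independent \emph{levels} $f_j\sim\mathcal{GP}(0,k_j)$. At level $j$ we write $\lambda=2^j$ and $M=\lambda^d$.

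Suppose that $\chi$ is real and smooth, $T$ is an invertible matrix, and $\chi(T\,\cdot)$ is supported in $[-2,2]^d$. Define the \emph{atoms}
\begin{equation}\label{eq:atom}
h_\ell(x)=\frac{|\det T|^{1/2}}{(2\pi)^{d/2}}\int a(x,T\omega)\chi(T\omega)\,e^{\ii\omega\cdot(T^\top x-\ell)}\dd\omega,\qquad\ell\in\Z^d .
\end{equation}
By Parseval's identity on $[-\pi,\pi]^d$, the sum $\sum_\ell h_\ell(x)\overline{h_\ell(x')}$ equals \eqref{eq:k} with $\chi^2$ inserted. We use two choices.

\medskip\noindent\textbf{Wavelet atoms:} Take $\chi=\psi_j$ and $T=\lambda I$.

\medskip\noindent\textbf{Ridgelet atoms:} Let $u$ range over a maximal $\lambda^{-1}$-separated subset of the unit sphere. Let $b_u(\xi)=b_0(\lambda(\xi/|\xi|-u))$, where $b_0$ is a smooth bump that equals one on the unit ball and is supported in the ball of radius two. For each $u$, take
\[
\chi=\psi_j\,b_u\Big/\Big(\sum_{u'}b_{u'}^2\Big)^{1/2},\qquad T=2\,O_u\operatorname{diag}(\lambda,1,\dots,1),
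\]
where $O_u$ is orthogonal with first column $u$. This is a variant of the ridgelet systems of \citet{Candes1998} and \citet{Donoho2000}.

\medskip
With either choice, $f_j$ has the law of
\begin{equation}\label{eq:exp}
\sum_{h}\big(c_h\re h+c_h'\im h\big),
\end{equation}
where $h$ ranges over the atoms and the coefficients are independent standard Gaussians. An atom is \emph{retained} if $\ell$ is within distance $R$ of $T^\top\X$.

\subsection{Three Priors}

Given a target exponent $\kappa$, put $N=n^{\kappa+\varepsilon/2}$ and $M_*=n^{\kappa_2+\varepsilon/2}$. A level is \emph{low} if $M\le N$, \emph{intermediate} if $N<M\le M_*$, and \emph{high} otherwise. Each prior omits the high levels. At low levels it uses the retained wavelet atoms with Gaussian coefficients. At intermediate levels it uses one of the following rules, independently across levels.

\begin{definition}[Sparse ridgelet prior; $\kappa=\kappa_4$]\label{def:sparse}
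Use the retained ridgelet atoms, and let $p=N/M$. The coefficients are independent. Each takes the values $\pm p^{-1/2}$ with probability $p/2$ each, and is zero otherwise.
\end{definition}

The other two rules use wavelet atoms. We tile $\Z^d$ by cubes of side $b$. The cubes that contain a retained index are called \emph{blocks}, and all atoms in the blocks are used.

\begin{definition}[Hashed ridge prior; $\kappa=\kappa_\infty$, $d\ge2$]\label{def:hash}
Let $b=\lceil(M/N)^{1/(d-1)}\rceil$ and $q=\lceil4/\varepsilon\rceil$. Fix an integer $P$ and a function $G:\Z/P\Z\to\R$ whose value at a uniform point has the first $q$ moments of a standard Gaussian. Put $v_i=(1,i,\dots,i^{d-1})$ for $0\le i<dq$. Independently for each block, draw independent uniform variables $U_i(t)\in\{0,\dots,P-1\}$, $t\in\Z$, and set
\[
c_\ell=G\Big(\sum_iU_i(v_i\cdot\ell)\bmod P\Big).
\]
The coefficients $c'_\ell$ are an independent copy.
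\end{definition}

\begin{definition}[Patchwork prior; $\kappa=\kappa_\infty$, $d=1$]\label{def:patch}
Let $b=R\lceil M/N\rceil$ and $D=\lceil N/b\rceil$. Fix a codebook of $D$ vectors in $\R^{2b}$, chosen as in Appendix \ref{app:upper}. Independently for each block, the $2b$ coefficients are a uniformly chosen codeword multiplied by a random sign.
\end{definition}

\begin{remark}
Appendix \ref{app:upper} converts these random functions into networks of size $Nn^{O(\eta)}$, with one, two and three hidden layers respectively. In the first, each active atom needs few units. In the second, one layer computes the ridge functions $U_i(v_i\cdot\ell)$ and the next applies $G$. In the third, a wide layer computes an address in the codebook, a narrow layer passes it on, and a second wide layer stores the codebook.
\end{remark}

\begin{remark}
Definition \ref{def:hash} is tabulation hashing with derived characters \citep{Klassen2012,Thorup2017}. That noise can conceal limited independence is a theme of \citet{Haramaty2018}. Definition \ref{def:patch} applies the soft covering idea of \citet{Wyner1975} block by block.
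\end{remark}

\section{Theoretical Assessment}\label{sec:th}

\subsection{Regularity of the Covariance and Activation Functions}

\begin{assumption}[Covariance]\label{as:k}
We have $\nu>d/4$. The function $a$ in \eqref{eq:k} is smooth on $\R^d\times\R^d$, and for all multi-indices $\gamma,\gamma'$,
\[
|\partial_x^\gamma\partial_\xi^{\gamma'}a(x,\xi)|\le C_{\gamma,\gamma'}(1+|\xi|)^{-\beta-|\gamma'|}.
\]
Moreover $|a(x,\xi)|\ge c|\xi|^{-\beta}$ for all $x$ and all $|\xi|\ge C$, where $c,C>0$.
\end{assumption}

This holds for the Mat\'ern model. It also holds for the non-stationary version above, if $c(x)$ and $H(x)$ are bounded, uniformly positive, and have bounded derivatives of all orders.

\begin{assumption}[Activation]\label{as:phi}
The function $\phi$ is smooth, and one of $\phi,\phi',\phi''$ is a Schwartz function $\Phi$ with $\int\Phi\ne0$.
\end{assumption}

Examples are the hyperbolic tangent, logistic, Gaussian, softplus, GELU and SiLU activations. Assumption \ref{as:phi} implies the weaker condition
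\begin{equation}\label{eq:weak}
\phi\text{ is Lipschitz and smooth on }\R\setminus\{0\},\qquad |t|^r|\phi^{(r)}(t)|\le C_r(1+|t|)\quad(t\ne0,\ r\ge0),
\end{equation}
where the Lipschitz property is required on all of $\R$. The ReLU also satisfies \eqref{eq:weak}.

\subsection{The Size Needed to Replace a Gaussian Process}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:k} and \ref{as:phi} hold. Fix $L\ge1$ and $\varepsilon>0$, and let
\[
\kappa=\begin{cases}\dfrac{4d}{8\nu+3d}&\text{if }L=1\text{, or if }L=2\text{ and }d=1,\\[2ex] \dfrac{d}{2\nu+d}&\text{otherwise.}\end{cases}
\]
\begin{enumerate}
\item[(a)] There are $A,c>0$ and, for all large $n$, priors $\Pi_n$ on $\F_n(L,n^{\kappa+\varepsilon},A)$ such that
\[
\TV(P_n,P_{n,\Pi_n})\le n^{-c}.
\]
\item[(b)] For every $A$ there are events $E_n$ such that
\[
P_n(E_n)\to1,\qquad\sup_{f\in\F_n(L,n^{\kappa-\varepsilon},A)}P_{n,f}(E_n)\to0 .
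\]
Hence $\TV(P_n,P_{n,\Pi})\to1$ uniformly over all priors $\Pi$ on this class.
\end{enumerate}
Part (b) needs only \eqref{eq:weak} in place of Assumption \ref{as:phi}.
\end{theorem}

The proof is in Appendices \ref{app:upper} and \ref{app:lower}. The same arguments give a benchmark for models in which only the output layer is random.

\begin{proposition}[Fixed features]\label{prop}
Theorem \ref{thm} holds with $\kappa=2d/(4\nu+d)$ when $\F_n(L,W,A)$ is replaced by $\{f\in V_n:\sup_\X|f|\le\log n\}$, where $V_n$ is a non-random linear space of bounded measurable functions with $\dim V_n\le W$. In (a), $V_n$ can be spanned by single hidden units. In (b), $V_n$ is arbitrary.
\end{proposition}

\begin{remark}
The exponents have a common explanation. A level with $M$ coefficients has signal-to-noise ratio $s\approx nM^{-\alpha}$ per coefficient. An error in the $q$th moment is detectable when $Ms^q\gg1$, that is, when $M\ll n^{\kappa_q}$. Too few fixed features give the wrong second moment. A small shallow network can match second moments, but its ridgelet coefficients are sparse and so it fails at the fourth. A deep network is limited only by the need to represent the coefficients with $s\gg1$.
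\end{remark}

\begin{remark}
The priors in (a) depend neither on the data nor on $\sigma$. The bound holds for every fixed design with at most $\log n$ points in each cell of the grid of side $n^{-1/d}$. It also holds for probit classification, where only the signs of the $y_i$ are observed.
\end{remark}

\subsection{Consequences for Inference}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, let $n$ training points be drawn from $P_n$, and give the BNN the prior $\Pi_{2n}$ constructed for part (a). The following hold in probability.
\begin{enumerate}
\item[(i)] The ratio of the marginal likelihoods of the BNN and the GP tends to one.
\item[(ii)] The total variation distance between their joint posterior predictive laws for $n$ further observations tends to zero.
\item[(iii)] For some $c>0$, their posteriors admit a coupling $(f,f')$ under which the probability of $\|f-f'\|_{L^2(\X)}\le n^{-\nu/(2\nu+d)-c}$ tends to one.
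\end{enumerate}
Conversely, if the BNN posterior is replaced by any data-dependent distribution on $\F_n(L,n^{\kappa-\varepsilon},A)$, then the distance in (ii) tends to one.
\end{corollary}

The error in (iii) is polynomially smaller than the usual contraction rate $n^{-\nu/(2\nu+d)}$. The converse applies to variational approximations as well as to exact posteriors.

\section{Conclusion}\label{sec:con}

A BNN of size sublinear in $n$ can replace a GP of Mat\'ern type, and the best exponent is now known at every fixed depth. The results are asymptotic, and we make no claim about the cost of posterior computation. Several questions remain.
\begin{itemize}
\item Can the factors $n^{o(1)}$ be removed, and what happens when $\nu\le d/4$?
\item Our lower bounds cover the ReLU but our constructions do not. For which $\nu$ does it attain the same exponents?
\item Corollary \ref{cor} concerns data generated by the GP model. Does it have an analogue for a fixed regression function?
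\end{itemize}

\appendix
\section{Supplementary Material}\label{app}

\textit{Notation:} We may assume $\varepsilon<\min(\kappa_\infty,1-\kappa_2)$, so that $M_*\le n$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, the level, or the particular atom or network. We write $x\lessapprox y$ if $x\le R^Cy$ for all large $n$, with $C$ independent of $\eta$. The parameter $\eta$ is taken small enough that the finitely many factors $R^C$ are dominated by the powers of $n$ with which they are compared. A quantity is \emph{negligible} if it is $O(n^{-B})$ for every $B$, uniformly in all indices.

\subsection{Approximation by One Hidden Layer}\label{app:approx}

Let $1\le\Lambda\le n^C$. A smooth function $F$ has \emph{scale} $\Lambda$ if $|\partial^\gamma F|\le C_\gamma n^C\Lambda^{|\gamma|}$ for all $\gamma$, with $C$ independent of $\gamma$. A function has \emph{cost} $W$ on a set if, for every $B$, it is within $n^{-B}$ on that set of a network with one hidden layer, $\lessapprox W$ units, and parameters bounded by $n^{A(B)}$. For complex functions this refers to the real and imaginary parts. Part (c) below is a version of a classical result \citep[see][]{Petrushev1998}. We prove it because we need control of the weights.

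\begin{lemma}\label{lem:cost}
Let Assumption \ref{as:phi} hold.
\begin{enumerate}
\item[(a)] If $F:\R\to\R$ has scale $\Lambda$ and is supported in a subinterval of $[-n^C,n^C]$ of length $\rho\ge1/\Lambda$, then it has cost $\rho\Lambda$ on $\R$.
\item[(b)] Let $g(v,t)$ have scale $\Lambda$ on $\R^{d-1}\times\R$, vanish for $|v|>\rho$, and be negligible for $|t-t_0|>\rho$, where $1/\Lambda\le\rho\lesssim1$ and $|t_0|\lesssim1$. Writing $x=(x_1,x')$, the function $\int g(v,x_1+v\cdot x')\dd v$ has cost $(\rho\Lambda)^d$ on any fixed ball.
\item[(c)] A function of scale $\Lambda$ on $\R^d$ has cost $\Lambda^d$ on any fixed ball, with a hidden layer that does not depend on the function.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an integrand of scale $\Lambda'$ whose support has polynomial diameter. By Poisson summation, the Riemann sum with step $1/(\Lambda'R)$ has negligible error.

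(a) Solve a Vandermonde system to find $K(t)=\sum_{i=1}^Jc_i\,i\,\Phi(it)$ with integral one and vanishing moments of orders $1,\dots,J-1$. By Taylor's theorem,
\[
\int F(t')\,\Lambda R\,K(\Lambda R(t-t'))\dd t'=F(t)+O(n^CR^{-J})
\]
uniformly on $\R$. Choose $J$ according to $B$. The integrand has scale $\Lambda R$, so the integral may be replaced by a sum with $O(\rho\Lambda R^2)$ terms. Finally, if $\Phi\ne\phi$, replace $\Phi$ by a divided difference of $\phi$ whose step is a large negative power of $n$. The error is uniform because $\Phi'$ is bounded. Only the output weights depend on the values of $F$.

(b) Cut $g$ off smoothly to $|t-t_0|\le2\rho$. Replace the integral by a Riemann sum with $\lessapprox(\rho\Lambda)^{d-1}$ terms, and apply (a) to each.

(c) Multiply $F$ by a fixed cutoff and write $F(x)=\int H(\xi)e^{\ii\xi\cdot x}\dd\xi$. Then $|\partial^\gamma H(\xi)|\lesssim n^C(1+|\xi|/\Lambda)^{-r}$ for all $\gamma$ and $r$. Take a partition of unity $\sum_{i=1}^d\pi_i=1$ on $\R^d\setminus\{0\}$, with $\pi_i$ smooth, even, homogeneous of degree zero, and supported in $\{|\xi|_\infty\le2|\xi_i|\}$. The substitution $\xi=\tau(1,v)$ puts the term containing $\pi_1$ in the form (b), with
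\[
g(v,t)=\pi_1(1,v)\int H(\tau,\tau v)\,|\tau|^{d-1}e^{\ii\tau t}\dd\tau .
\]
This has scale $\Lambda$. Only a bounded range of $t$ matters, so after a cutoff in $t$ we may take $\rho\asymp1$. The other terms are treated by permuting coordinates.
\end{proof}

We record three properties of the atoms. First, $\lambda^\beta a(x,T\omega)\chi(T\omega)$ has bounded derivatives of all orders in $(x,\omega)$. Thus $h_\ell$ has scale $\lambda$ when $M\le n$, and integration by parts gives, for every $r$,
\begin{equation}\label{eq:decay}
|h_\ell(x)|\lesssim\lambda^{-\beta}|\det T|^{1/2}(1+|T^\top x-\ell|)^{-r}.
\end{equation}
Second, a level with $M\le n$ has $\lessapprox M$ retained atoms. By \eqref{eq:decay}, its other atoms contribute negligible variance to \eqref{eq:exp} on $\X$. Third, we may cut $a$ off in $x$ outside a neighbourhood of $\X$ and expand it in a Fourier series. For $x\in\X$ this gives
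\begin{equation}\label{eq:sep}
a(x,\xi)=\sum_{m\in\Z^d}e^{\ii m\cdot x}a_m(\xi),\qquad|\partial^\gamma a_m(\xi)|\lesssim(1+|m|)^{-r}(1+|\xi|)^{-\beta-|\gamma|}.
\end{equation}
The terms with $|m|>R$ are negligible. In particular, up to negligible error on $\X$, a wavelet atom is
\begin{equation}\label{eq:wav}
h_\ell(x)=\sum_{|m|\le R}e^{\ii m\cdot x}F_m(\lambda x-\ell),
\end{equation}
where the $F_m$ lie in a bounded subset of the Schwartz space and have Fourier support in $\{|\omega|\le2\}$.

\begin{lemma}\label{lem:ridge}
At an intermediate level, each retained ridgelet atom has cost $1$ on $\X$.
\end{lemma}

\begin{proof}
We have $\lambda\ge R^4$ for small $\eta$. Use the coordinates given by $O_u$, and put $t_0=\ell_1/(2\lambda)$. Since the atom is retained, $|t_0|\lesssim1$ and $|\ell'|\lesssim R$. Insert \eqref{eq:sep} in \eqref{eq:atom} and translate $\xi$ by $m$. Up to negligible error,
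\[
h_\ell(x)=\int H(\xi)e^{\ii(\xi\cdot x-\xi_1t_0)}\dd\xi,
\]
where
\[
H(\xi)=\frac{|\det T|^{-1/2}}{(2\pi)^{d/2}}\sum_{|m|\le R}(a_m\chi)(\xi-m)\,e^{\ii m_1t_0-\ii\ell'\cdot(\xi'-m')/2}.
\]
The function $H$ is supported in $\{\lambda/4\le\xi_1\le3\lambda,\ |\xi'|\le2R\}$, and $|\partial_{\xi_1}^r\partial_{\xi'}^\gamma H|\lesssim n^C\lambda^{-r}R^{|\gamma|}$. Substituting $\xi=\tau(1,v)$ gives the integral in Lemma \ref{lem:cost}(b), with
\[
g(v,t)=\int H(\tau,\tau v)\,\tau^{d-1}e^{\ii\tau(t-t_0)}\dd\tau .
\]
This has scale $\lambda R$ and vanishes for $|v|>8R/\lambda$. Each derivative of $H(\tau,\tau v)\tau^{d-1}$ in $\tau$ gains a factor $O(R^2/\lambda)$. Hence $g$ is negligible for $|t-t_0|>R^3/\lambda$. Apply Lemma \ref{lem:cost}(b) with $\rho=R^3/\lambda$.
\end{proof}

\subsection{Proof of the Upper Bounds}\label{app:upper}

\subsubsection{Changing the Law of the Coefficients}

Let $H_\gamma$ denote the orthonormal Hermite polynomials for the standard Gaussian law. In one dimension $H_r(t)=\E(t+\ii Z)^r/\sqrt{r!}$. Since $\E|Z|^r\le r^{r/2}$ and $r!\ge(r/e)^r$,
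\begin{equation}\label{eq:herm}
|H_r(t)|\le\big(4\max(1,|t|)\big)^r .
\end{equation}
For a bounded random vector $c$, define
\[
\Delta_s(c)=\sum_{\gamma\ne0}s^{|\gamma|}\big(\E H_\gamma(c)\big)^2 .
\]
The next lemma rests on the standard moment-matching method for Gaussian mixtures \citep{Ingster2003,Wu2020}.

\begin{lemma}\label{lem:replace}
Let $\Psi$ be a matrix with $\|\Psi\|^2\le s\sigma_0^2$. Let $c$ consist of independent bounded subvectors $c^{(i)}$. Let $Z,Z'$ be standard Gaussian vectors, with $c,Z,Z'$ independent. Then
\[
\TV(\Psi c+\sigma_0Z,\ \Psi Z'+\sigma_0Z)^2\le\tfrac12\sum_i\Delta_s(c^{(i)}).
\]
\end{lemma}

\begin{proof}
Let $Z''$ be a further standard Gaussian vector. The two laws are obtained from $\sqrt s\,c+Z''$ and $\sqrt s\,Z'+Z''$ by applying $\Psi/\sqrt s$ and adding independent noise of covariance $\sigma_0^2I-\Psi\Psi^\top/s$. So it suffices to compare $Y=(\sqrt s\,c+Z'')/\sqrt{1+s}$ with a standard Gaussian. The likelihood ratio is bounded, and $\E H_\gamma(Y)=(s/(1+s))^{|\gamma|/2}\E H_\gamma(c)$. By Parseval's identity, the $\chi^2$ divergence of the $i$th subvector is at most $\Delta_s(c^{(i)})$. This bounds the Kullback--Leibler divergence, which is additive. Pinsker's inequality completes the proof.
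\end{proof}

A cell of the grid of side $n^{-1/d}$ contains at least $t$ design points with probability at most $1/t!$. Hence, except with negligible probability, every cell contains at most $\log n$ points. Fix such a design and let $K_j=(k_j(x_i,x_{i'}))_{i,i'}$. Integration by parts gives $|k_j(x,x')|\lesssim M^{1-\alpha}(1+\lambda|x-x'|)^{-d-1}$. A cube of side $1/\lambda$ contains $O((1+n/M)\log n)$ design points. Bounding the operator norm by the largest absolute row sum,
\[
\|K_j\|\lesssim(n+M)M^{-\alpha}\log n,\qquad\tr K_j\lesssim nM^{1-\alpha}.
\]

\medskip\noindent\textbf{High levels:} Let $K$ be the sum of their matrices $K_j$. The Kullback--Leibler divergence of $\mathcal N(0,\sigma^2I+K)$ from $\mathcal N(0,\sigma^2I)$ is at most
\[
\frac{\tr K^2}{4\sigma^4}\le\frac{\|K\|\tr K}{4\sigma^4}\lesssim n^2M_*^{1-2\alpha}\log n=n^{-(2\alpha-1)\varepsilon/2}\log n .
\]
Adding the other, independent, levels cannot increase the divergence. So omitting the high levels changes the law of the data by at most $n^{-c}$. By \eqref{eq:couple}, omitting the unused atoms of the other levels has negligible effect.

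\medskip\noindent\textbf{Intermediate levels:} Split the noise into $O(\log n)$ independent parts of equal variance, one for each intermediate level. Let $\Psi$ contain the real and imaginary parts of the atoms in use at such a level, evaluated at the design. Then $\Psi\Psi^\top\preceq K_j$, so Lemma \ref{lem:replace} applies for large $n$ with
\[
s=R\,nM^{-\alpha}.
\]
We replace the levels one at a time. It is enough to show that $\sum_i\Delta_s(c^{(i)})\le n^{-c}$ at each level, for each rule.

\medskip\noindent\textbf{Sparse ridgelet prior:} The subvectors are single coefficients. Their first three moments are Gaussian, and \eqref{eq:herm} gives $|\E H_r(c_h)|\le2p(4/\sqrt p)^r$ for $r\ge2$. Also
\begin{equation}\label{eq:sp}
s/p\le R\,nN^{-\alpha}\le n^{-c}.
\end{equation}
Therefore $\Delta_s(c_h)\lesssim s^4/p^2$. The sum over the level is
\[
\lessapprox Ms^4/p^2\lessapprox n^4M^{3-4\alpha}N^{-2}\le n^4N^{1-4\alpha}=n^{-(4\alpha-1)\varepsilon/2}.
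\]

\medskip\noindent\textbf{Hashed ridge prior:} We first check that $G$ exists. The Gauss--Hermite rule with $q$ nodes matches the first $q$ moments. The Jacobian of these moments with respect to the nodes is a rescaled Vandermonde matrix, and is invertible. By the implicit function theorem we may perturb the weights to rational probabilities and adjust the nodes to preserve the moments. Let $P$ be a common denominator.

Let $c$ be the vector $(c_\ell)$ of one block. By \eqref{eq:herm}, $|\E H_\gamma(c)|\le C^{|\gamma|}$. Suppose that $v_i\cdot\ell$ differs from $v_i\cdot\tilde\ell$ for all other $\tilde\ell$ in some set. Then $c_\ell$ is independent of the other coefficients in that set. This has two consequences.

First, distinct indices have the same value of $v_i\cdot\ell$ for at most $d-1$ values of $i$. So in a set of at most $q$ indices, each index is isolated by some $v_i$. The coefficients are thus $q$-wise independent, and $\E H_\gamma(c)=0$ for $0<|\gamma|\le q$.

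Second, $v_0\cdot\ell=\ell_1$. Hence $\E H_\gamma(c)=0$ whenever $\gamma$ has total degree exactly one on one of the $b$ slices $\{\ell_1=t\}$.

Put $z=\frac12b^{-(d-1)-1/2}$. We have $s\lesssim R\,n^{-\alpha\varepsilon/2}b^{-(d-1)\alpha}$. Since $d\ge2$ and $\alpha>3/2$, it follows that $C^2s\le n^{-\varepsilon/2}z$. A slice carries at most $b^{(d-1)r}$ multi-indices of degree $r$. Therefore
\[
\Delta_s(c)\le n^{-q\varepsilon/2}\Big(1+\sum_{r\ge2}(b^{d-1}z)^r\Big)^b\le n^{-2}\Big(1+\frac1{2b}\Big)^b\le2n^{-2}.
\]
The same holds for $(c'_\ell)$. Since $M\le M_*\le N^2$ and $d\ge2$, we have $\lambda\le N$ and hence $b\le2\lambda$. There are thus $O(M/b^d)$ blocks, and the sum over the level is $O(1/n)$.

\medskip\noindent\textbf{Patchwork prior:} Draw the codewords as independent standard Gaussian vectors, and let $c$ be the coefficient vector of a block. Given the codebook, $\E H_\gamma(c)$ vanishes for odd $|\gamma|$. For even $|\gamma|>0$ it is an average of $D$ independent centred variables of variance one. Since $bs\lessapprox(M/N)^{1-\alpha}n^{-\alpha\varepsilon/2}$ tends to zero, the mean of $\Delta_s(c)$ over codebooks is at most
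\[
D^{-1}\sum_{r\ge2}(2bs)^r\lesssim b^2s^2/D .
\]
By Markov's inequality and a union bound, there is a codebook with $\Delta_s(c)\lesssim b^2s^2/D$ whose entries are $O(\sqrt{\log n})$. Fix it. There are $O(N)$ blocks, so the sum over the level is
\[
\lesssim b^3s^2\lessapprox(M/N)^{3-2\alpha}(nN^{-\alpha})^2\le n^{-\alpha\varepsilon}.
\]

\subsubsection{Bounding the Output}

With probability $1-O(1/n)$, all wavelet coefficients in use are $O(\sqrt{\log n})$. By \eqref{eq:decay}, the levels built from wavelet atoms then sum to at most $C\sqrt{\log n}\sum_j2^{-j\nu}$ on $\X$.

At a fixed point, a sparse ridgelet level is a sum of independent centred terms. Their total variance is $O(M^{1-\alpha})$, which is at most $n^{-c}$. By \eqref{eq:decay} and \eqref{eq:sp}, the square of each term is $\lesssim\lambda^{1-2\beta}/p\le s/p\le n^{-c}$. The level is $n^C$-Lipschitz. Bernstein's inequality and a union bound over a polynomially fine grid show that its supremum is at most a negative power of $n$, except with negligible probability. By Markov's inequality, the number of non-zero ridgelet coefficients is $\lessapprox N$ with probability at least $1-1/R$.

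We condition the prior on these events. This changes it by at most $n^{-c}$ in total variation.

\subsubsection{Conversion to Networks}

We show that the resulting function is within $n^{-2}$ on $\X$ of a network of the stated depth, with size $\lessapprox N$ and polynomially bounded parameters. By \eqref{eq:couple}, this proves Theorem \ref{thm}(a).

Three observations will be used. Networks of equal depth can be added by placing them in parallel. When composing approximations, we first choose the accuracy of the outer network, which is then $n^C$-Lipschitz, and afterwards that of the inner one. Finally, if $\phi'(t_0)\ne0$, then $(\phi(t_0+\delta t)-\phi(t_0))/(\delta\phi'(t_0))$ equals $t+O(\delta)$ on bounded sets. A single unit can thus pass on a bounded signal, and depth can be increased by passing on the $d$ inputs.

The sum of the low levels has scale $N^{1/d}$. It has cost $N$, with a fixed hidden layer, by Lemma \ref{lem:cost}(c). If $\kappa=\kappa_2$ there are no intermediate levels, and the upper bound of Proposition \ref{prop} follows. For the sparse ridgelet prior, Lemma \ref{lem:ridge} completes the proof. It remains to treat one intermediate level of each of the other priors.

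\medskip\noindent\textbf{Hashed ridge prior, two hidden layers:} Fix a block and one of the $R^d$ residue classes $r+R\Z^d$. Let $S=S_1\times\dots\times S_d$ be their intersection, assumed non-empty. We treat $\sum_{\ell\in S}c_\ell\re h_\ell$; the imaginary parts are handled in the same way.

Let $\zeta$ be a smooth bump that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Write $z=\lambda x$, and define
\[
w_l(t)=\sum_{t'\in S_l}\zeta\Big(\frac{t-t'}R\Big),\qquad \tilde U_i(t)=\sum_{t'\in v_i\cdot S}U_i(t')\,\zeta\Big(\frac{t-t'}R\Big),
\]
\[
\Xi(x)=\re\sum_{|m|\le R}e^{\ii m\cdot x}\sum_{\ell\in r+R\Z^d}F_m(z-\ell).
\]
The sets $S_l$ and $v_i\cdot S$ are $R$-separated. Let $\tilde G$ be a fixed polynomial that agrees with $G(\cdot\bmod P)$ on $\{0,\dots,dqP\}$. We claim that, up to negligible error on $\X$,
\begin{equation}\label{eq:product}
\sum_{\ell\in S}c_\ell\re h_\ell(x)=\Xi(x)\;\tilde G\Big(\sum_i\tilde U_i(v_i\cdot z)\Big)\prod_{l=1}^dw_l(z_l).
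\end{equation}
If $z$ is farther than $\sqrt R$ from $r+R\Z^d$, both sides are negligible. Otherwise only the nearest point $\ell$ of this lattice contributes. The product of the $w_l$ then equals $1\{\ell\in S\}$, and for $\ell\in S$ the factor $\tilde G$ equals $c_\ell$. So \eqref{eq:product} follows from \eqref{eq:wav}.

By Poisson summation, $\Xi$ is a sum of $O(R^{2d})$ plane waves in $z$, with bounded amplitudes and frequencies. The product of the $w_l$ is supported in a cube of side $O(b+R)$. We may therefore cut each wave off smoothly, along its own direction, to an interval of length $O(b+R)$ without changing the right side of \eqref{eq:product}.

That side is now a fixed polynomial in $d+2$ quantities. Each is a sum of $\lessapprox1$ ridge functions whose profiles have scale $1$ and support of length $O(b+R)$. By Lemma \ref{lem:cost}(a), a first layer of $\lessapprox b$ units computes them. We rescale $\Xi$ by a power of $R$ so that all of them are bounded. By Lemma \ref{lem:cost}(c) in dimension $d+2$, a second layer of $\lessapprox1$ units computes the polynomial. Even with these two layers fully connected, the size is $\lessapprox b$. Summing over residue classes and blocks gives size $\lessapprox Mb^{1-d}\le N$.

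\medskip\noindent\textbf{Patchwork prior, three hidden layers:} Let the block $\{ib,\dots,ib+b-1\}$ have sign $\epsilon_i$ and codeword $t_i\in\{1,\dots,D\}$. Write codeword $t$ as $(c_{t,\ell},c'_{t,\ell})_{0\le\ell<b}$, and put $u_i(x)=\lambda x/b-i$. By \eqref{eq:wav}, the block contributes
\[
\epsilon_i\re\sum_{|m|\le R}e^{\ii mx}Q_{m,t_i}(u_i(x)),\qquad Q_{m,t}(u)=\sum_{\ell=0}^{b-1}(c_{t,\ell}-\ii c'_{t,\ell})F_m(bu-\ell).
\]
The function $Q_{m,t}$ has scale $b$. It is negligible outside $[-1,2]$, because $b\ge R$.

Let $\zeta_0$ be a smooth bump that equals one on $[-1,2]$ and is supported in $[-2,3]$. Let $\zeta_1$ be one that equals one on $[-2,3]$ and is supported in $[-3,4]$. Fix $m$, restrict $i$ to one residue class modulo $8$, and define
\[
w(x)=e^{\ii mx}\sum_i\epsilon_i\zeta_0(u_i(x)),\qquad v(x)=\frac1D\sum_i\zeta_1(u_i(x))\,\big(u_i(x)+8t_i\big),
\]
\[
g(y)=\sum_{t=1}^D(\zeta_0Q_{m,t})(Dy-8t).
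\]
The terms in each sum have disjoint supports, so
\[
w(x)\,g(v(x))=e^{\ii mx}\sum_i\epsilon_i\,(\zeta_0^2Q_{m,t_i})(u_i(x)).
\]
After separating real and imaginary parts, the level is therefore a sum of $O(R)$ real products $w\cdot(g\circ v)$, up to negligible error. The functions $w$ and $v$ are bounded and have scale $N$. The function $g$ has bounded support and scale $Db\le N+b$, and $N+b\lessapprox N$ since $M\le N^2$.

Let $\bar g$ be an antiderivative of $g$, vanishing at zero. Then
\[
w\cdot(g\circ v)=\delta^{-1}\big[\bar g\circ(v+\delta w)-\bar g\circ v\big]+O(n^C\delta).
\]
Take $\delta$ to be a large negative power of $n$. In each composition, both functions have cost $N$ by Lemma \ref{lem:cost}(c). Joining the two networks through a single unit gives three hidden layers and size $\lessapprox N$. This completes the proof of Theorem \ref{thm}(a). \qed

\subsection{Proof of the Lower Bounds}\label{app:lower}

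Let $\kappa$ be the relevant exponent and $W=n^{\kappa-\varepsilon}$. In this section $\lambda$ is defined by $\lambda^d=n^{\kappa-\varepsilon/2}$.

\subsubsection{Ridgelet Test Functions}

Let $x_0$ be the centre of $\X$. Let $\varpi\in C_c^\infty((0,1)^d)$ equal one on the ball of radius $1/4$ about $x_0$. Let $\vartheta\ne0$ be a real Schwartz function on $\R$ with Fourier support in $\{1\le|\tau|\le2\}$. Define
\[
g_\mu(x)=\lambda^{1/2}\,\varpi(x)\,\vartheta\big(\lambda u\cdot(x-x_0)-R\ell\big),\qquad\mu=(u,\ell).
\]
Here $\ell$ is an integer with $|\ell|\le\lambda/(8R)$, and $u$ ranges over a maximal $(R/\lambda)$-separated subset of a fixed spherical cap of radius $1/2$. There are $m\asymp(\lambda/R)^d$ indices. For small $\eta$, each quantity below that is $\lessapprox W$ is $o(m)$.

With $S_u=\{\tau u:\lambda\le|\tau|\le2\lambda\}$, we have for every $r$
\begin{equation}\label{eq:ghat}
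|\widehat g_\mu(\xi)|\lesssim\lambda^{1/2}\big(1+\operatorname{dist}(\xi,S_u)\big)^{-r}.
\end{equation}
Also $\|g_\mu\|_{L^2}\asymp1$. Inner products between distinct $g_\mu$ are negligible: by \eqref{eq:ghat} if the directions differ, and by spatial separation otherwise. So for a real unit vector $c$, the function $g=\sum c_\mu g_\mu$ has $\|g\|_{L^2}\asymp1$. By \eqref{eq:ghat}, its Fourier mass outside $\{\lambda/2\le|\xi|\le3\lambda\}$ is negligible. Its Sobolev norms thus satisfy $\|g\|_{H^{-t}}\asymp\lambda^{-t}$ for each fixed $t>0$.

Under the GP, \eqref{eq:k} gives $\operatorname{Var}\langle f,g\rangle=(2\pi)^d\|\mathcal A^*g\|_{L^2}^2$, where $\mathcal A$ is the pseudo-differential operator with symbol $a$. Assumption \ref{as:k} says that $\mathcal A$ is elliptic of order $-\beta$. Its adjoint is then also elliptic of that order, and boundedness on Sobolev spaces and the existence of a parametrix \citep[Section 18.1]{Hormander1985} give
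\[
c\|g\|_{H^{-\beta}}-C\|g\|_{H^{-\beta-1}}\le\|\mathcal A^*g\|_{L^2}\le C\|g\|_{H^{-\beta}}.
\]
Hence $\operatorname{Var}\langle f,g\rangle\asymp\lambda^{-2\beta}$. Let $\sigma_\mu^2\asymp\lambda^{-2\beta}$ be the variance of $\langle f,g_\mu\rangle$ under the GP, and define for any function $f$
\[
\theta_\mu(f)=\langle f,g_\mu\rangle/\sigma_\mu .
\]
Under the GP, $\theta\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $cI\preceq\Sigma\preceq CI$.

Take four disjoint batches of $\lfloor n/4\rfloor$ observations. Let $Y^{r}_\mu$ be the average of $y_ig_\mu(x_i)/\sigma_\mu$ over batch $r$. Given $f$ with $\sup_\X|f|\le\log n$, the vectors $Y^1,\dots,Y^4$ are independent, with mean $\theta(f)$ and a common covariance $\Gamma$. Since $\operatorname{Var}(y_ig(x_i))\le(\log^2n+\sigma^2)\|g\|_{L^2}^2$,
\[
\|\Gamma\|\le\tau^2:=C\lambda^{d\alpha}n^{-1}\log^2n .
\]
By the choice of $\lambda$, for small $\eta$,
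\begin{equation}\label{eq:tau}
\tau^4=o(m)\ \text{ if }\kappa=\kappa_2,\qquad\tau^8=o(m)\ \text{ if }\kappa=\kappa_4,\qquad\tau=o(1)\ \text{ if }\kappa=\kappa_\infty .
\end{equation}
The GP has continuous sample paths, because $k$ is H\"older continuous. It therefore satisfies $\sup_\X|f|\le\log n$ with probability tending to one.

\subsubsection{Shallow Networks Have Sparse Coefficients}

\begin{lemma}\label{lem:sparse}
Let \eqref{eq:weak} hold, and let $L=1$ or $(L,d)=(2,1)$. For $f\in\F_n(L,W,A)$, the number of indices with $|\theta_\mu(f)|>1/n$ is $\lessapprox W$.
\end{lemma}

\begin{proof}
\textbf{The case $L=1$:} Constants have negligible coefficients, by \eqref{eq:ghat}. Since the output weights are polynomially bounded, it suffices to show that a unit $F(x)=\phi(w\cdot x+b)$, $w\ne0$, has negligible inner product with all but one of the $g_\mu$. Put $e=w/|w|$, and note that $|F|\le n^C$ on $\X$.

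Suppose that the line $\R e$ is at distance at least $\sqrt R$ from $S_u$. Then $\int|\widehat g_\mu(te)|\dd t$ is negligible. By the Fourier slice theorem, so are the integrals of $g_\mu$ over all hyperplanes normal to $e$. Hence $\langle F,g_\mu\rangle$ is negligible.

Otherwise $u$ is within $2\sqrt R/\lambda$ of $e$ or $-e$. This happens for at most one $u$, which we now fix. There is $t_*$ such that the distance from $x\in\X$ to the hyperplane $\{w\cdot x+b=0\}$ is $|u\cdot(x-x_0)-t_*|+O(\sqrt R/\lambda)$. At most one $\ell$ has $|R\ell-\lambda t_*|<R/2$. For any other $\ell$, this distance is at least $R/(8\lambda)$ on the slab
\[
\{x\in\X:|\lambda u\cdot(x-x_0)-R\ell|\le R/4\}.
\]
On this slab, \eqref{eq:weak} gives $|\partial_u^rF|\lesssim n^C(\lambda/R)^r$, with $C$ independent of $r$. Insert in $\langle F,g_\mu\rangle$ a smooth cutoff that is supported in the slab, equals one on its middle half, and has $r$th derivative $O((\lambda/R)^r)$. The error is negligible. Now integrate by parts $r$ times in the direction $u$, using the fact that $\vartheta$ has Schwartz antiderivatives of every order. The result is $O(n^CR^{-r})$ for every $r$.

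\medskip\noindent\textbf{The case $(L,d)=(2,1)$:} We reduce to counting polynomial pieces, as in \citet{Telgarsky2016}. All inputs to hidden units lie in $[-n^C,n^C]$. Given $B$, cover this range by $[-n^{-B},n^{-B}]$ and $O(R\log n)$ intervals of the form $\pm[t,t+t/R]$. On an interval of the second kind, \eqref{eq:weak} bounds the Taylor remainder of order $r$ by $O(n^CR^{-r})$. On the first, $\phi$ is within $O(n^{-B})$ of a constant. So $\phi$ is within $O(n^{-B})$ of a piecewise polynomial $\tilde\phi$ of bounded degree with $O(R\log n)$ pieces.

Replace $\phi$ by $\tilde\phi$ in the network, to obtain $\tilde f$. Since $\phi$ is Lipschitz, we can choose $B$ so that $|f-\tilde f|\le n^{-\alpha-2}$ on $\X$. This changes each $\theta_\mu$ by $o(1/n)$. The input to a second-layer unit with $w$ incoming connections has $O((1+w)R\log n)$ pieces. Applying $\tilde\phi$ splits each into $O(R\log n)$ pieces. Hence $\tilde f$ has $O(WR^2\log^2n)$ pieces of bounded degree.

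The windows $\{|\lambda u(x-x_0)-R\ell|<R/2\}$ are disjoint, and $\varpi=1$ on them. On all but $\lessapprox W$ of them, $\tilde f$ is a single polynomial bounded by $1+\log n$. All moments of $\vartheta$ vanish, and its tails outside the window are negligible. The corresponding coefficients of $\tilde f$ are therefore negligible.
\end{proof}

\subsubsection{The Three Tests}

\noindent\textbf{The exponent $\kappa_4$:} Let
\[
S=\frac1m\sum_\mu(Y^1_\mu Y^2_\mu-3)(Y^3_\mu Y^4_\mu-3),\qquad\bar S=\E[S\mid f]=\frac1m\sum_\mu(\theta_\mu^2-3)^2 .
\]
Under the GP, $\E\bar S=\E(Z^2-3)^2=6$. Expanding $(t^2-3)^2$ in Hermite polynomials gives $\operatorname{Var}\bar S\lesssim m^{-2}\tr\Sigma^2\lesssim1/m$. So $\bar S\to6$ in probability. For a network, Lemma \ref{lem:sparse} gives $\bar S\ge9-o(1)$, uniformly over the class.

To bound $\operatorname{Var}(S\mid f)$, expand $S$ in products of the errors $Y^r-\theta$. Products over different sets of batches are uncorrelated. A product over $i$ batches has coefficient $O((1+|\theta_\mu|)^{4-i})/m$. Its covariance matrix is the $i$th entrywise power of $\Gamma$, which has norm at most $\tau^{2i}$ because it is a principal submatrix of $\Gamma^{\otimes i}$. Put $U=\sum_\mu(1+|\theta_\mu|)^4\lesssim m(1+\bar S)$. Then
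\[
\operatorname{Var}(S\mid f)\lesssim\frac1{m^2}\sum_{i=1}^4\tau^{2i}\sum_\mu(1+|\theta_\mu|)^{8-2i}\lesssim\frac{\tau^2U^{3/2}+(1+\tau^8)U}{m^2}=o\big((1+\bar S)^2\big)
\]
by \eqref{eq:tau}. By Chebyshev's inequality, $E_n=\{S\le7\}$ has the required properties.

\medskip\noindent\textbf{The exponent $\kappa_\infty$:} After deleting units with no outgoing connection, each hidden layer has at most $W$ units. There are thus $\exp(O(W\log n))$ patterns of non-zero parameters. For each pattern, the map from parameters to $\theta(f)$ is $n^C$-Lipschitz, because $L$ is fixed and $\phi$ is Lipschitz. So $\theta(\F_n(L,W,A))$ has a $1$-net $\mathcal C$ with $\log|\mathcal C|\lesssim W\log n=o(m)$.

For a small constant $\delta>0$, let $E_n=\{\operatorname{dist}(Y^1,\mathcal C)>\delta\sqrt m\}$. Given $f$, we have $\E|Y^1-\theta|^2\le m\tau^2=o(m)$. Hence $P_{n,f}(E_n)\to0$ uniformly over the class. Under the GP, $\theta$ has density at most $C^m$. It lies within $2\delta\sqrt m$ of $\mathcal C$ with probability at most $|\mathcal C|(C'\delta)^m$, which tends to zero for small $\delta$. Thus $P_n(E_n)\to1$. This proves Theorem \ref{thm}(b).

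\medskip\noindent\textbf{The exponent $\kappa_2$:} Let $Q$ be the orthogonal projection of $\R^m$ onto $\theta(V_n)^\perp$, which has rank at least $m/2$. Given $f$, the statistic $S=\langle Y^1,QY^2\rangle$ has mean $|Q\theta|^2$ and variance at most $m\tau^4+2\tau^2|Q\theta|^2$. If $f\in V_n$ then $Q\theta=0$, and $S/m\to0$ in probability by \eqref{eq:tau}. Under the GP, $|Q\theta|^2$ has mean at least $cm/2$ and variance $O(m)$. The events $E_n=\{S\ge cm/4\}$ complete the proof of Proposition \ref{prop}. \qed

\subsection{Proof of Corollary \ref{cor}}

For (i), the mean under $P_n$ of $|\mathrm dP_{n,\Pi}/\mathrm dP_n-1|$ is $2\TV(P_n,P_{n,\Pi})$, and this distance does not decrease when observations are added.

For two joint laws, the mean total variation distance between their conditional laws is at most twice the distance between the joint laws. Applying this to $2n$ observations gives (ii).

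For (iii), let $f_{\rm low}$ be the contribution of the retained atoms at low levels. Before conditioning, it has the same law in both models and is independent of the other terms. The comparison in Appendix \ref{app:upper} therefore holds for the joint law of $f_{\rm low}$ and the data. So the two posteriors for $f_{\rm low}$ can be coupled to agree with probability tending to one. Extend this coupling using the conditional laws of $f$.

In both models $\|f-f_{\rm low}\|_{L^2(\X)}\lessapprox N^{-\nu/d}+n^{-2}$ with probability tending to one. For Gaussian and sparse levels this follows from the variance bound $k_j(x,x)\lesssim\lambda^{-2\nu}$. For the other levels it follows from \eqref{eq:decay} and the bound on the coefficients. An event whose joint probability tends to one has posterior probability tending to one, in probability. Since $N\ge n^{\kappa_\infty+\varepsilon/2}$, part (iii) follows.

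For the converse, apply the event $E_n$ of Theorem \ref{thm}(b) to the $n$ further observations. Its predictive probability under the GP has mean $P_n(E_n)\to1$. Under any distribution on the network class, its predictive probability is at most $\sup_fP_{n,f}(E_n)\to0$. \qed

\begin{thebibliography}{99}\small
\bibitem[Burt et~al.(2020)]{Burt2020} D.~R. Burt, C.~E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{Journal of Machine Learning Research}, 21, 2020.
\bibitem[Cand\`es(1998)]{Candes1998} E.~J. Cand\`es. \emph{Ridgelets: Theory and Applications}. PhD thesis, Stanford University, 1998.
\bibitem[Daskalakis et~al.(2022)]{Daskalakis2022} C. Daskalakis, P. Dellaportas and A. Panos. How good are low-rank approximations in Gaussian process regression? \emph{AAAI}, 2022.
\bibitem[Donoho(2000)]{Donoho2000} D.~L. Donoho. Orthonormal ridgelets and linear singularities. \emph{SIAM Journal on Mathematical Analysis}, 31, 2000.
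\bibitem[Favaro et~al.(2025)]{Favaro2025} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. \emph{Probability Theory and Related Fields}, 191, 2025.
\bibitem[Flam-Shepherd et~al.(2017)]{Flam2017} D. Flam-Shepherd, J. Requeima and D. Duvenaud. Mapping Gaussian process priors to Bayesian neural networks. \emph{NIPS Bayesian Deep Learning Workshop}, 2017.
\bibitem[Haramaty et~al.(2018)]{Haramaty2018} E. Haramaty, C.~H. Lee and E. Viola. Bounded independence plus noise fools products. \emph{SIAM Journal on Computing}, 47, 2018.
\bibitem[H\"ormander(1985)]{Hormander1985} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem[Ingster and Suslina(2003)]{Ingster2003} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Klassen and Woelfel(2012)]{Klassen2012} T.~Q. Klassen and P. Woelfel. Independence of tabulation-based hash classes. \emph{LATIN}, 2012.
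\bibitem[Matsubara et~al.(2021)]{Matsubara2021} T. Matsubara, C.~J. Oates and F.-X. Briol. The ridgelet prior: A covariance function approach to prior specification for Bayesian neural networks. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[Neal(1995)]{Neal1995} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. PhD thesis, University of Toronto, 1995.
\bibitem[Nieman et~al.(2022)]{Nieman2022} D. Nieman, B. Szab\'o and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Pearce et~al.(2019)]{Pearce2019} T. Pearce, R. Tsuchida, M. Zaki, A. Brintrup and A. Neely. Expressive priors in Bayesian neural networks: Kernel combinations and periodic functions. \emph{UAI}, 2019.
\bibitem[Petrushev(1998)]{Petrushev1998} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM Journal on Mathematical Analysis}, 30, 1998.
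\bibitem[Schmidt-Hieber(2020)]{SH2020} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 2020.
\bibitem[Stein(2014)]{Stein2014} M.~L. Stein. Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8, 2014.
\bibitem[Stephenson et~al.(2022)]{Stephenson2022} A. Stephenson, R. Allison and E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.
\bibitem[Telgarsky(2016)]{Telgarsky2016} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Thorup(2017)]{Thorup2017} M. Thorup. Fast and powerful hashing using tabulation. \emph{Communications of the ACM}, 60, 2017.
\bibitem[Tran et~al.(2022)]{Tran2022} B.-H. Tran, S. Rossi, D. Milios and M. Filippone. All you need is a good functional prior for Bayesian deep learning. \emph{Journal of Machine Learning Research}, 23, 2022.
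\bibitem[Wiederhold et~al.(2026)]{Wiederhold2026} L. Wiederhold, N. Ayday and D. Ghoshdastidar. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
\bibitem[Wu and Yang(2020)]{Wu2020} Y. Wu and P. Yang. Polynomial methods in statistical inference: Theory and practice. \emph{Foundations and Trends in Communications and Information Theory}, 17, 2020.
\bibitem[Wyner(1975)]{Wyner1975} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\end{thebibliography}

\end{document}
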